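# The Minimax Topological Error of Local and Hybrid Voting for Image Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several masks of one image are often merged by a vote, in the hope that their errors will cancel. In this paper, we determine how far this is true of topological errors. We consider binary images of $N$ pixels in any dimension $d\ge2$, and $n$ independent voters. With probability at least $1-\varepsilon>1/2$, each voter draws any given object correctly up to a bounded deformation, and likewise leaves any given patch of background empty. Suppose that a rule sees only the masks, through windows whose radius $s$ is at most a small fraction of the image side. We prove that the least possible worst-case expected number of errors has order $N(\beta+\varepsilon/s)$, where $\beta$ is the exponentially small error probability of an ordinary majority vote. The second term does not decrease with $n$. It rises to $N/s$ for rules that treat $n\ge2$ voters symmetrically, even if no voter ever errs. For fixed $\varepsilon>0$, a global first round must pass on at least order $N/s$ bits to remove this term, and order $N/s+\log N\log n$ bits suffice.

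## 1. Introduction

The usual justification of voting is Condorcet's jury theorem: if independent voters answer a yes-or-no question correctly with a fixed probability above one half, their majority is wrong with exponentially small probability. In image segmentation, this theorem applies to each pixel. It does not control the components, holes or branches of a mask. Three voters may draw a thin vessel perfectly, in slightly different places, and their pixel-wise majority may be empty.

Nguyen and Le [1] proposed to vote on structures instead. Their topological voting selects the mask with the smallest total Jaccard distance to the others. Its local version holds this election in a window of radius $s$ around each pixel, and its hybrid version removes outliers before a pixel-wise vote. They analyzed the first method for scalar data and left guarantees for the other two as future work. The question behind their proposal is whether such methods obey a jury theorem for the structure of a mask, and how large the windows must be.

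In this paper, we answer this question in the worst case, for the number of topological errors and for all rules that see only the masks. We assume that the voters are independent, that each is usually right on each object up to a bounded deformation, and that each usually leaves the background empty. The true mask is arbitrary. Under these assumptions, unrestricted voting obeys a jury theorem, but local voting does not. When $s$ is small compared with the image side, there are images on which no rule of radius $s$ does better than one voter, however many voters there are. Theorem 1 gives the order of the resulting error floor. It also bounds the amount of global information needed to remove the floor, with matching orders for fixed $\varepsilon$ unless $n$ is extremely large.

The standard statistical model of mask fusion is STAPLE [2]. Its analyses [3,4] concern pixel labels. Topology-preserving STAPLE [5] adds a topological constraint and is evaluated experimentally. MACCHIatO [6] forms a consensus component by component, and is the closest predecessor of our algorithm. We do not know of earlier minimax bounds for the topological errors of fusion rules. Our lower bounds start from the local additivity of the Euler characteristic, familiar from Minsky and Papert [7]. This turns voting into a problem of nonlocal computation, in the spirit of [8], to which we apply known results on two-player games and on carries in addition.

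Section 2 presents the model, the main theorem and a rule that attains its bounds. Sections 3, 4 and 5 prove the lower bounds on three kinds of images: dots, ladders and trees. Section 6 proves the upper bounds and a related dictatorship theorem. Section 7 discusses limitations and open questions.

## 2. The Regional Voting Method

### 2.1. Masks and Deformations

Fix integers $d\ge2$ and $r\ge4$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and $r$.

The image is $\Omega=\{1,\dots,L\}^d$, with $N=L^d$ pixels, and a mask is a subset of $\Omega$. Distances are taken in the maximum norm, and pixels at distance 1 are adjacent. For a mask $A$, let $A^k$ be the set of pixels within distance $k$ of $A$. Let $[A]\subset\mathbb R^d$ be the union of the closed unit cubes centered at the pixels of $A$. The Betti numbers and the Euler characteristic $\chi$ of $A$ are those of $[A]$.

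We call $A'$ an **$r$-deformation** of $A$ if some homeomorphism of $\mathbb R^d$ maps $[A]$ onto $[A']$, moves no point by more than $r$, and fixes every point farther than $r$ from $[A]$. In that case $A'\subset A^r$ and $A\subset(A')^r$. Tolerating displacements while penalizing changes of topology is also the idea of the warping error [9].

**Lemma 1.** *The following statements hold.*

1. *Two $r$-deformations of $A$ are $2r$-deformations of each other. A $2r$-deformation of an $r$-deformation of $A$ is a $3r$-deformation of $A$.*
2. *Let $A$ be a union of sets $A_j$ at mutual distances at least $6r+2$. A union of $3r$-deformations of the $A_j$ is a $3r$-deformation of $A$. If $A'$ is an $r$-deformation of $A$, then $A'\cap A_j^r$ is an $r$-deformation of $A_j$.*

**Proof.** For the first statement, compose the homeomorphisms or their inverses and use the triangle inequality.

For the second, the closed $3r$-neighborhoods of the sets $[A_j]$ are disjoint, so homeomorphisms supported in them can be combined. A homeomorphism defining an $r$-deformation of $A$ preserves the union of the closed $r$-neighborhoods. These are more than $r$ apart, so it preserves each of them. We may therefore replace it by the identity on all but one. □

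### 2.2. Juries and Topological Errors

Let $T$ be the true mask. Join two of its pixels when their distance is at most $20r$, and call the resulting connected classes the **objects** of $T$. The **territory** of an object $X$ is $X^{10r}$. Different objects have disjoint territories.

A mask $S$ is **right on $X$** if $S\cap X^{10r}$ is an $r$-deformation of $X$. For $0\le\varepsilon<1/2$, an **$\varepsilon$-jury** for $T$ consists of independent random masks $S_1,\dots,S_n$ such that, for every $i$:

- **(J1)** for each object $X$, the mask $S_i$ is right on $X$ with probability at least $1-\varepsilon$;
- **(J2)** for each pixel $p\notin T^{2r}$, we have $P(p\in S_i^r)\le\varepsilon$.

The errors of one voter in different places may be correlated, and their shapes are arbitrary. The probability that at least half of the voters fail a given test in (J1) or (J2) is at most

$$\beta=P\big(\mathrm{Bin}(n,\varepsilon)\ge n/2\big)\le e^{-2n(1/2-\varepsilon)^2}.$$

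A voted mask $M$ **recovers** $X$ if $M\cap X^{10r}$ is a $3r$-deformation of $X$. We count its errors by

$$\operatorname{err}(M,T)=\#\{\text{objects not recovered by }M\}+|M\setminus T^{10r}|. \tag{1}$$

If this number is zero, then $M$ is a $3r$-deformation of $T$ by Lemma 1.

### 2.3. Local and Hybrid Voting

A voting rule $F$ maps each profile $S=(S_1,\dots,S_n)$ to a mask. It has **radius $s$** if its value at each pixel $p$ depends only on $p$ and on the restrictions of the $S_i$ to $\{p\}^s$. It is **symmetric** if permuting the voters never changes its output.

An **$(s,B)$-rule** has two rounds. The first computes an arbitrary message $\mu(S)\in\{0,1\}^B$ from the whole profile. The second applies a rule $F_{\mu(S)}$ of radius $s$. In every class we also allow a rule to be drawn at random, independently of the profile, from the deterministic rules of that class.

These classes contain the main methods of [1].

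| Method | Radius | Bits |
|---|---|---|
| Arithmetical voting | $0$ | $0$ |
| Topological voting on the whole image | $0$ | $\lceil\log_2n\rceil$ |
| Local topological voting, or hybrid voting with local exclusion | $s$ | $0$ |
| Hybrid voting with global exclusion | $0$ | $n$ |

Local topological voting is symmetric when ties are resolved without using the voters' indices.

Define the minimax error

$$R(s,B)=\inf_F\ \sup_{T,\ \text{jury}}\ \mathbb E\operatorname{err}(F(S),T),$$

where $F$ ranges over the $(s,B)$-rules, and the supremum is over all masks and all their $\varepsilon$-juries of size $n$. Define $R_{\rm sym}(s)$ in the same way for symmetric rules of radius $s$.

**Theorem 1.** *There is a constant $C$ such that, for all $n\ge1$, $0\le\varepsilon<1/2$ and integers $1\le s\le L/C$, the following statements hold.*

1. *$R(s,0)\asymp N(\beta+\varepsilon/s)$.*
2. *If $n\ge2$, then $R_{\rm sym}(s)\asymp N(\beta+1/s)$.*
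3. *If $B\ge C(N/s+\log N\log n)$, then $R(s,B)\asymp N\beta$. This is also the order of the minimax error of unrestricted rules.*
4. *If $\varepsilon>0$ and $B\le c_\varepsilon N/s$, then $R(s,B)\asymp N(\beta+\varepsilon/s)$. Here $c_\varepsilon>0$ depends only on $\varepsilon,d,r$.*

Thus, within this range of radii, a local rule obtains the full benefit of the jury only when $s$ is at least of order $\varepsilon/\beta$. For fixed $\varepsilon>0$, this radius is exponential in $n$.

### 2.4. Regional Voting: Simplest Version

Our rule first votes on where the elections should be held.

(i) Let $W$ be the set of pixels that belong to $S_i^r$ for more than $n/2$ voters $i$. The connected components of $W^{3r}$ are the **regions**.

(ii) Voter $k$ is **eligible** in a region $U$ if $S_k\cap U$ is a $2r$-deformation of $S_i\cap U$ for more than $n/2$ indices $i$.

(iii) In each region $U$, output the lexicographically first set $S_k\cap U$ with $k$ eligible. Output nothing in regions without an eligible voter, and nothing outside the regions.

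Step (ii) adapts the classical device of choosing an estimate that is close to a majority of the estimates [10].

### 2.5. Local and Hybrid Regional Voting

Suppose that $s\ge10r$. The **seam** $\Sigma$ consists of the pixels with some coordinate divisible by $s-4r$, so that

$$|\Sigma|\le 2dN/s. \tag{2}$$

On regions that avoid the seam, we keep step (iii). On a region $U$ that meets it, there are three versions:

- **Local version:** output $S_1\cap U$.
- **Symmetric version:** output nothing.
- **Hybrid version:** output $S_k\cap U$, where the message assigns the same voter $k$ to all seam pixels of $U$. This voter must be eligible whenever more than $n/2$ voters are eligible in $U$.

Section 6 verifies the radius of these rules and constructs the message.

## 3. Segmentation of Isolated Dots

Our first example accounts for the term $N\beta$.

**Proposition 1.** *If $L\ge30r$, every voting rule has worst-case expected error at least $cN\beta$.*

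**Proof.** Choose $\lfloor L/(30r)\rfloor^d$ sites at mutual distances at least $30r$. Put each site into $T$ independently with probability $1/2$. Each voter copies $T$ and flips each site independently with probability $\varepsilon$. For every $T$, this is an $\varepsilon$-jury.

Read the output as guessing that a site $p$ belongs to $T$ when it meets $\{p\}^{10r}$. Each wrong guess contributes a separate error to (1). Given the profile, the most probable state of a site is given by the majority of its votes. Any guess is therefore wrong with probability at least

$$P(\mathrm{Bin}(n,\varepsilon)>n/2)+\tfrac12P(\mathrm{Bin}(n,\varepsilon)=n/2)\ge\beta/2.$$

Summing over the sites proves the claim. □

## 4. Segmentation of Ladders

### 4.1. Ladders and Their Switches

Consider a bar with a regular row of holes and one extra hole near its left end. Shifting each hole into the place of the next one produces a bar with the extra hole near its right end. The deformation is small, although no window sees both of the places where the masks differ.

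To make this precise, let $D$ be the least multiple of 4 with $D\ge2s+10r$. For $a\in\{0,1\}^3$, put $\sigma(a)=a_1+a_2+a_3$ and define the set of **marks**

$$P_a=\{4,8,\dots,2D+8\}\cup\{6+(j-1)D: a_j=1\}.$$

We call $a_1,a_2,a_3$ the **switches**. The corresponding **ladder** is

$$\Lambda(a)=\big(\{0,\dots,2D+12\}\times\{-1,0,1\}^{d-1}\big)\setminus\big(P_a\times\{0\}^{d-1}\big).$$

**Lemma 2.** *If $\sigma(a)=\sigma(a')$, then $\Lambda(a')$ is an $r$-deformation of $\Lambda(a)$.*

**Proof.** Match the marks of $P_a$ and $P_{a'}$ in increasing order. The numbers of marks up to any given point differ by at most one, and they agree from $2D+6$ onward. Since the fixed marks have spacing 4, matched marks are at most 4 apart.

Let $\varphi:\mathbb R\to\mathbb R$ be the identity outside $[0,2D+12]$. Let it translate the unit interval centered at each mark to the interval centered at its partner, and extend it affinely over the gaps. It is an increasing homeomorphism with displacement at most 4.

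Let $Q$ be the projection of $[\Lambda(a)]$ onto the last $d-1$ coordinates, and put $\lambda(z')=\max\{0,1-\operatorname{dist}(z',Q)\}$. Then

$$h(z_1,z')=\big(z_1+\lambda(z')(\varphi(z_1)-z_1),\ z'\big) \tag{3}$$

is a homeomorphism with the required properties. □

Place $m\asymp N/s$ translates of the ladder, with their territories, inside $\Omega$. Use period $3D+20r$ in the first direction and $40r$ in the others. This is possible when $L\ge Cs$.

The translates are separate objects, and their territories $V_1,\dots,V_m$ do not depend on the switches. Any two switches with different indices $j$ are at least $D$ apart, including switches of different ladders. In this section, the truth and every voter have a ladder in each position. Condition (J2) then holds automatically, because $S_i\subset T^2$.

Define the **counter**

$$\Phi(A)=(-1)^{d-1}(\chi(A)-1)-|P_{(0,0,0)}|.$$

Each hole removes exactly one open $d$-cell from the bar. Hence $\Phi(A)=\sigma(a)$ if and only if $\chi(A)=\chi(\Lambda(a))$.

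**Lemma 3.** *Let $F$ be a deterministic rule of radius $s$. On these profiles, for each position $\ell$,*

$$\Phi(F(S)\cap V_\ell)=f_{1,\ell}+f_{2,\ell}+f_{3,\ell}, \tag{4}$$

*where the integer $f_{j,\ell}$ depends only on the switches of index $j$, over all voters and positions. If $F$ is symmetric, each $f_{j,\ell}$ can be chosen symmetric in the voters.*

**Proof.** The Euler characteristic is a signed sum of indicators, one for each cell of the cubical grid. A cell is present exactly when one of its incident pixels is present, and these pixels form a set of diameter at most 1. Each indicator therefore depends on the input in a set of diameter at most $2s+1<D$. Such a set contains switches of at most one index. Group the terms by this index, and put the constants in the first group. If $F$ is symmetric, so is every indicator. □

Ladders also explain why (J1) refers to whole objects. Every window of radius $s$ in $\Lambda(1,1,0)$ agrees with the same window in $\Lambda(1,0,0)$ or in $\Lambda(0,1,0)$. Thus $\Lambda(1,1,0)$ is right window by window for two truths with different numbers of holes. A hypothesis on such windows alone would not determine the topology, even for an unrestricted rule.

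### 4.2. Local and Hybrid Rules

Let $Z$ be the number of territories $V_\ell$ in which the output has the wrong Euler characteristic. Clearly $Z\le\operatorname{err}(F(S),T)$.

**Theorem 2.** *Let $K\ge4$ be even and let $L\ge Cs$. There is a finite family of ladder images, each with a distribution of independent, identically distributed voters, in which a voter is wrong on each ladder with probability exactly $1/K$. For a uniformly random member of this family, every $n$ and every $(s,B)$-rule, the following statements hold.*

1. *If $B=0$, then $\mathbb EZ\ge m/K$, which is the expected error of a single voter.*
2. *$P(Z=0)\le2^B\cos^{2m}(\pi/(2K))$.*
3. *For each $0<\delta<1$ there are $\gamma>0$ and $m_0$, depending only on $K$ and $\delta$, such that $P(Z\le(1-\delta)m/K)\le2^{B-\gamma m}$ whenever $m\ge m_0$.*

We will use the game underlying the chained Bell inequality [11]. Take the cycle with vertices $0,\dots,K-1$. Give the edge $\{0,K-1\}$ the label $t=0$, and every other edge the label $t=1$. An edge is drawn uniformly. One player receives its even endpoint $x$, and the other receives its odd endpoint $y$. Without communicating, each answers a bit. They win if the bits sum to $t$ modulo 2.

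The labels have odd sum, while each answer is counted twice around the cycle. Every strategy therefore loses with probability at least $1/K$.

We also need Rao's concentration theorem [12], in the following form. *Suppose that a finite two-player game cannot be won with probability greater than $v$, and let $\eta>0$. There are $\gamma>0$ and $m_0$ such that, for $m\ge m_0$, any strategy for $m$ independent copies wins at least $(v+\eta)m$ of them with probability at most $2^{-\gamma m}$.* Here each answer may depend on all the questions received by that player.

**Proof of Theorem 2.** For each position $\ell$, draw an independent edge $(x_\ell,y_\ell)$ with label $t_\ell$. The true ladder is $\Lambda(t_\ell,0,0)$. For each voter $i$ and position $\ell$, draw an independent uniform ticket $\tau_{i\ell}\in\{1,\dots,K\}$. The voter submits

$$\Lambda\big(\mathbf 1[\tau_{i\ell}\le x_\ell],\ \mathbf 1[\tau_{i\ell}>y_\ell],\ 0\big).$$

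If $|x_\ell-y_\ell|=1$, the switches sum to 1 unless $\tau_{i\ell}=\max(x_\ell,y_\ell)$. On the edge $(0,K-1)$, they sum to 0 unless $\tau_{i\ell}=K$. By Lemma 2, the voter is wrong with probability exactly $1/K$. Given the edges, the voters are independent and identically distributed.

Fix the tickets and the internal randomness of the rule. The edges remain independent and uniform. For each fixed message $\mu$, apply Lemma 3 to $F_\mu$, and absorb the constant $f_{3,\ell}$ into $f_{1,\ell}$. Now $f_{1,\ell}$ is a function of $(x_1,\dots,x_m)$, and $f_{2,\ell}$ is a function of $(y_1,\dots,y_m)$. Their parities form a strategy for $m$ copies of the game. By (4), this strategy wins copy $\ell$ whenever $F_\mu$ has the correct Euler characteristic in $V_\ell$.

*Statement 1.* There is only one message. Conditional on the other edges, copy $\ell$ is lost with probability at least $1/K$. Sum over $\ell$.

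*Statement 2.* We use a spectral form of the repetition argument for XOR games [13]. Let $G_0$ be the $(K/2)\times(K/2)$ adjacency matrix between the even and odd vertices. Let $G_1$ be the same matrix with the sign $(-1)^t$ on each edge. Then $\|G_0\|=2$.

The product of the signs is $-1$. The adjacency operator of the signed cycle is therefore conjugate to the sum of the shift and its inverse on antiperiodic sequences of length $K$. Its eigenvalues are $2\cos((2k+1)\pi/K)$. Since $K$ is even, $\|G_1\|=2\cos(\pi/K)$.

For $J\subset\{1,\dots,m\}$, the expectation of

$$(-1)^{\sum_{\ell\in J}(f_{1,\ell}+f_{2,\ell}+t_\ell)}$$

is $K^{-m}$ times a bilinear form in two sign vectors, each of Euclidean norm $(K/2)^{m/2}$. Its matrix is a tensor product of $|J|$ copies of $G_1$ and $m-|J|$ copies of $G_0$. The expectation is thus at most $\cos^{|J|}(\pi/K)$. Averaging over all $J$ gives

$$P(\text{all copies are won})\le\Big(\frac{1+\cos(\pi/K)}2\Big)^m=\cos^{2m}\frac{\pi}{2K}.$$

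A union bound over the $2^B$ messages proves the statement.

*Statement 3.* Apply Rao's theorem with $v=1-1/K$ and $\eta=\delta/K$, and take the same union bound. □

### 4.3. Symmetric Rules

A symmetric rule creates errors even when no voter makes any.

**Theorem 3.** *Let $n\ge2$ and $L\ge Cs$. For every symmetric rule of radius $s$, there are a ladder image and a jury of independent, identically distributed voters, each always right on every ladder, such that*

$$\mathbb EZ\ge\frac{\lfloor n^2/4\rfloor}{n^2+3n+3}\,m\ge\frac m{13}.$$

**Proof.** We construct a random instance, so it suffices to treat deterministic rules. Put $\nu=(n+1)(n+2)/2$, and choose $t\in\{0,1,2\}$ with probabilities proportional to $1,\nu,\nu$. In every true ladder, turn on the first $t$ switches. Choose $(p_1,p_2,p_3)$ uniformly from the probability simplex.

Each voter independently draws an index $j$ with probability $p_j$, and uses one setting of the switches in all positions. For $t=0$, no switch is on. For $t=1$, only switch $j$ is on. For $t=2$, only switch $j$ is off. All voters are right by Lemma 2.

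Let $k_j$ be the number of voters with switch $j$ on. Integrating the multinomial law over the simplex gives the uniform law on the $\nu$ triples of nonnegative integers with sum $n$. Hence $(k_1,k_2,k_3)$ is uniform on the $2\nu+1=n^2+3n+3$ triples in $\{0,\dots,n\}^3$ with sum $0$, $n$ or $2n$, and its sum is $tn$.

Fix a position. By Lemma 3 and symmetry, the counter of the output has the form $f_1(k_1)+f_2(k_2)+f_3(k_3)$. Put $g_j(k)=nf_j(k)-k$. The Euler characteristic is correct exactly when

$$g_1(k_1)+g_2(k_2)+g_3(k_3)=0. \tag{5}$$

Consider only the triples in $\{0,\dots,n-1\}^3$ with sum divisible by $n$. There is one for each pair $(k_1,k_2)$. We claim that at least $\lfloor n^2/4\rfloor$ of them violate (5). This is a three-set form of the known bound on the number of carries in addition [14], and we include a proof.

Each $g_j$ is injective on $\{0,\dots,n-1\}$, because $g_j(k)\equiv-k\pmod n$. Arrange the sums $g_1(k_1)+g_2(k_2)$ in an $n\times n$ table that increases strictly along rows and columns. For $1\le q\le\lfloor n/2\rfloor$, follow row $q$ from column 1 to column $n+1-q$, and then follow that column to row $n$.

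These paths are disjoint, and path $q$ contains $2n+1-2q$ distinct values. At most $n$ of them are values of $-g_3$ on $\{0,\dots,n-1\}$. The number of violations is therefore at least

$$\sum_{q=1}^{\lfloor n/2\rfloor}(n+1-2q)=\lfloor n^2/4\rfloor.$$

Divide by $2\nu+1$ and sum over the positions. Some choice of $t$ and $(p_1,p_2,p_3)$ attains at least this average. □

**Proof of the lower bounds in Theorem 1.** Proposition 1 gives $cN\beta$ in all four statements. The maximum of two lower bounds is at least half their sum, so the other terms can be treated separately. Theorem 3 gives the term $N/s$ in statement 2.

For $\varepsilon>0$, put $K=2\lceil1/(2\varepsilon)\rceil$. Then $K\ge4$ and $\varepsilon/2\le1/K\le\varepsilon$. Theorem 2(1) gives the term $\varepsilon N/s$ in statement 1.

For statement 4, use Theorem 2(3) with $\delta=1/2$. If $m\ge m_1:=\max(m_0,2/\gamma)$ and $B\le\gamma m/2$, then $\mathbb EZ\ge m/(4K)\ge c\varepsilon N/s$. Since $m\asymp N/s$, we can choose $c_\varepsilon$ so that $B\le c_\varepsilon N/s$ implies both $B\le\gamma m/2$ and $B\le m/m_1$. In the remaining case $m<m_1$, we have $B=0$, and statement 1 applies. □

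## 5. Segmentation of Trees

Objects such as vessel trees are known in advance to have no holes. This knowledge does not lower the minimax error, because branches can play the role of holes.

**Proposition 2.** *The lower bounds in Theorem 1 remain valid if every object of the truth and of every submitted mask is required to be contractible.*

**Proof.** The dots of Section 3 are contractible. In Section 4, replace the ladder by the comb

$$\Gamma(a)=\Big(\big(\{0,\dots,2D+12\}\times\{0\}\big)\cup\big(P_a\times\{0,\dots,16r\}\big)\Big)\times\{0\}^{d-2}.$$

It has a spine and one branch at each mark. The placement and the verification of (J2) are unchanged. Formula (3), with $Q$ the projection of the comb, proves Lemma 2 for combs, since every moved point is within distance 4 of a fixed branch.

It remains to replace the counter. Restrict a mask $A$ to the pixels whose second coordinate lies in $[4r,12r]$. Count the connected components that reach both levels $4r$ and $12r$ and have diameter at most $8r$. Let $\Phi(A)$ be this count minus $|P_{(0,0,0)}|$.

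Whether a given set is such a component depends on a set of pixels of diameter at most $8r+2$. Since $2s+8r+2<D$, the proof of Lemma 3 applies to this counter.

We claim that $\Phi(A)=\sigma(a)$ whenever $A$ is a $3r$-deformation of $\Gamma(a)$. Let $h$ be the homeomorphism, and let $H=\{z:4r\le z_2\le12r\}$. The pixel components above correspond to the components of $[A]\cap H$. The image of the spine misses $H$, and the images of the branches are disjoint compact sets.

The image of each branch contains a path from height at most $3r$ to height at least $13r$. It therefore contains a component that crosses $H$. The preimage of any such component reaches heights at most $7r$ and at least $9r$, so it meets the cross-section $E$ of the branch at height $8r$. Since $h(E)$ is connected and lies in $H$, this crossing component is unique. Its pixels span at most $8r$ in the second direction and at most $6r$ in the others. Each branch is thus counted exactly once, which proves the claim.

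The proofs in Section 4 now apply, with $Z$ counting the positions where $\Phi$ is wrong. □

## 6. Why Does Regional Voting Work?

Unlike a window, a region normally ends where most voters agree that there is nothing. Different regions can then follow different voters without creating errors at their borders.

### 6.1. The Simplest Version

Call a pixel **false** if it belongs to $W\setminus T^{2r}$. Call an object $X$ **good** if more than $n/2$ voters are right on it and $X^{13r}$ contains no false pixel.

**Lemma 4.** *Let $X$ be good. In every region that meets its territory, all voters who are right on $X$ are eligible. Any output that is empty outside the regions, and copies an eligible voter in each region meeting this territory, recovers $X$.*

**Proof.** The other objects are more than $20r$ away from $X$, so $W\cap X^{13r}\subset X^{2r}$. Consequently

$$W^{3r}\cap X^{10r}\subset X^{5r}.$$

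By connectedness, every region $U$ that meets $X^{10r}$ lies in $X^{5r}$.

A voter who is right on $X$ satisfies $X\subset S_i^r$. Hence $X\subset W$. The sets $X_U=X\cap U$ therefore partition $X$, and $X_U^{3r}\subset U$. Their mutual distances are at least $6r+2$, since otherwise their $3r$-neighborhoods would overlap or be adjacent.

By Lemma 1(2), if voter $i$ is right on $X$, then $S_i\cap U$ is an $r$-deformation of $X_U$. By Lemma 1(1), all such voters are eligible in $U$.

Now let $k$ be any eligible voter. Two strict majorities intersect, so $S_k\cap U$ is a $2r$-deformation of $S_i\cap U$ for some voter $i$ who is right on $X$. It is therefore a $3r$-deformation of $X_U$. Lemma 1(2) combines these deformations into one of $X$. □

By (J1), the expected number of objects without a right majority is at most $N\beta$. By (J2), the expected number of false pixels is also at most $N\beta$.

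A false pixel lies within distance $13r$ of at most $(26r+1)^d$ objects. Moreover, every pixel of $W^{3r}\setminus T^{10r}$ lies within distance $3r$ of a false pixel. It follows that

$$\mathbb E\Big(\#\{\text{objects that are not good}\}+|W^{3r}\setminus T^{10r}|\Big)\le CN\beta. \tag{6}$$

By Lemma 4, the simplest version has expected error at most $CN\beta$. In particular, for fixed $\varepsilon$, a number of voters of order $\log N$ suffices to recover the whole mask with probability tending to one.

### 6.2. The Local and Hybrid Versions

**Proof of the upper bounds in Theorem 1.** Statement 4 follows from statement 1 by ignoring the message.

Suppose first that $s<10r$. Copying voter 1 has expected error at most $2\varepsilon N$. The empty output is symmetric and has error at most $N$. A message of $N$ bits can contain the whole output of the simplest version. These rules prove statements 1, 2 and 3 in this range.

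Now let $s\ge10r$. Whether a pixel belongs to $W^{3r}$ depends on the masks within distance $4r$ of it. The seam cuts the image into boxes of side less than $s-4r$. By exploring its own box and the adjacent seam pixels, a pixel of a region finds either a seam pixel of that region or the entire region. The three versions of Section 2.5 therefore have radius $s$.

Their outputs lie in $W^{3r}$, so by (6) it remains to count the good objects that are not recovered. By Lemma 4, the territory of such an object meets $\Sigma$. Since territories are disjoint, at most $|\Sigma|$ objects have this property. Together with (2), this proves statement 2.

In the local version, voter 1 must also be wrong on the object, because a right voter is eligible. The additional expected error is thus at most $\varepsilon|\Sigma|$. This proves statement 1.

The hybrid version recovers every good object, so we only need to construct its message. Give each seam pixel a list of voters. If the pixel lies in a region with more than $n/2$ eligible voters, list those voters. Otherwise, list all voters.

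By averaging, some voter occurs in at least half of the lists. Assign this voter to every pixel whose list contains it, remove those pixels, and repeat. There are at most $1+\log_2N$ rounds. Seam pixels of the same region have the same list, so they receive the same voter.

The message records the voter chosen in each round. It then records, in unary, the round in which each seam pixel was removed. The number of remaining pixels at least halves in each round, so these unary codes have total length at most $2|\Sigma|$. After padding both parts, the message has length at most

$$(1+\log_2N)\lceil\log_2n\rceil+2|\Sigma|.$$

This proves statement 3 and completes the proof of Theorem 1. □

We claim no bound on the running time of the test in step (ii). There is, however, an efficient variant. Replace that test by equality of Betti numbers, and count an object as recovered when the output has its Betti numbers in its territory. For fixed $d$, the rule then runs in polynomial time. Lemma 4 remains valid because Betti numbers add over regions, and the lower bounds of Sections 3 and 4 already use only Betti numbers. Hence Theorem 1 also holds for this error count, with polynomial-time rules attaining its upper bounds.

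### 6.3. Rules That Never Do Harm

Our local version gives voter 1 a privileged role, and Theorem 3 shows that some asymmetry is necessary. If the image is unbounded and the masks need not be close to each other, there is an exact statement in the spirit of Arrow's theorem [15] and its versions for graphs [16]. Write $b(A)$ for the vector of Betti numbers of $A$.

**Proposition 3.** *Let $F$ be a deterministic rule of finite radius on finite masks in $\mathbb Z^d$. Suppose that whenever all voters have the same Betti numbers, the output has them too. Then there is a voter $i$ such that $b(F(S))=b(S_i)$ for every profile $S$.*

**Proof.** The empty profile has empty output. By locality, $b\circ F$ is additive over profiles that are far apart.

Let $S$ and $S'$ satisfy $b(S_j)=b(S_j')$ for all $j$. Far from both, give each voter $j$ separated copies of all the masks $S_k$ with $k\ne j$. Adding this same profile to $S$ or to $S'$ gives every voter the Betti vector $\sum_kb(S_k)$. By the hypothesis and additivity, $b(F(S))=b(F(S'))$.

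We may therefore move the voters' masks far apart, which gives

$$b(F(S))=\sum_j\Psi_j(b(S_j)).$$

Here $\Psi_j(b(A))$ is the Betti vector of the output when voter $j$ submits $A$ and the others submit nothing. The maps $\Psi_j$ are additive and nonnegative, and their sum is the identity.

Let $e_0,\dots,e_{d-1}$ be the standard basis, so that $e_0$ is the Betti vector of a point. Exactly one index $i$ has $\Psi_i(e_0)\ne0$. Fix $j\ne i$. The output is then empty whenever voter $j$ alone submits a contractible mask.

For $1\le k<d$, the pixel boundary of a large $(k+1)$-dimensional cube has Betti vector $e_0+e_k$. In each window it agrees with a contractible mask, obtained by deleting the interior of a facet that the window misses. Hence $\Psi_j(e_0+e_k)=0$. Every Betti vector $b$ satisfies

$$b+\Big(\sum_{k\ge1}b_k\Big)e_0=b_0e_0+\sum_{k\ge1}b_k(e_0+e_k),$$

so $\Psi_j(b)=0$. It follows that $\Psi_i$ is the identity. □

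## 7. Conclusions and Future Work

For independent voters satisfying (J1) and (J2), and windows small compared with the image, we have determined the minimax topological error of local voting up to constant factors. It consists of the classical jury term $N\beta$ and a floor $\varepsilon N/s$ that additional voters cannot lower. Symmetry raises this floor to $N/s$. Regional voting attains both bounds, and its hybrid version removes the floor.

These are worst-case results about topological errors. They do not conflict with the gains in Jaccard score observed in [1], and they do not cover rules that also inspect the original image. Condition (J1) is demanding for a large connected network, which counts as one object. As Section 4.1 shows, however, a condition on windows alone cannot replace it for arbitrary masks.

Two questions remain. The first is how the necessary message length depends on $\varepsilon$. Theorem 2(2) shows that recovering the whole mask with high probability requires at least order $\varepsilon^2N/s$ bits when this quantity is large. Raz's analysis of the related odd cycle game [17] suggests that a better bound would need a different example. The second is how often the repeated structures behind our lower bounds cause errors in real ensembles of segmentors.
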